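# The simulation complexity of multi-stage capacity planning under uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the multi-stage stochastic capacity planning model of Huang and Ahmed (2009), with $T$ periods and $I$ resources, when the scenario tree can only be sampled. The data may have arbitrary dependence over time. Suppose that prices never rise by more than a factor $\lambda$, and that a known peak capacity costs at most $\rho$ times the optimal value of the LP relaxation. We construct a policy whose expected cost is at most $1+\epsilon$ times this value, plus the additive integrality term of Huang and Ahmed. For fixed $\lambda$ and $\epsilon$ it draws $(T\rho)^{O(\log\rho)}$ scenarios. If prices never rise, then $(I\rho)^{O(\log\rho)}$ scenarios suffice, however long the horizon.

We also prove that the order of the exponent is optimal. For fixed $\lambda$, fixed small $\epsilon$, large $\rho$ and $N\ge\rho^4$, every algorithm needs $N^{\Omega(\log\rho)}$ scenarios on some instance with at most $N$ periods and resources. This holds even with constant prices, and also for estimating the value of multi-stage stochastic programming. The hard instances have exponentially many tasks and items; our upper bounds on the number of scenarios do not depend on these dimensions.

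**Key words:** multi-stage stochastic programming, capacity planning, approximation scheme, sample complexity.

## 1 Introduction

A firm that buys production equipment over many periods can save a great deal by letting its purchases respond to demand. Huang and Ahmed (2009) quantified this saving, the value of multi-stage stochastic programming (VMS), for a general model with several resources, tasks and items. They also showed that integrality costs little: the LP relaxation can be rounded at an additive loss independent of the scenario tree. The relaxation itself, however, grows exponentially with the horizon. In their experiments it could not be solved on a binary tree with seven stages. They posed the choice between two-stage and multi-stage planning as a tradeoff between VMS and computational effort, and the effort that is really necessary was left undetermined.

Related analyses of capacity planning also take an explicit tree as input (cf. Ahmed and Sahinidis (2003), Basciftci et al. (2019), Yu and Shen (2024), Wang et al. (2026)). Sampling removes the dependence on the number of branches, but the standard sample sizes remain exponential in the number of stages (cf. Shapiro (2006)). In particular, the approximation schemes of Swamy and Shmoys (2012) are polynomial only for a fixed number of stages.

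Recent methods avoid this growth by computing decisions only along the realized path. Goldberg and Chen (2018) solve optimal stopping to fixed accuracy in time polynomial in $T$. This corresponds to buying one unit of one resource. Cetin et al. (2025) and Zhang and Jaillet (2025) treat packing and convex problems with an additive error of order $\epsilon T$, at a cost exponential in a power of $1/\epsilon$. In capacity planning, however, the optimal cost need not grow with $T$, and an error of this order may exceed it.

We determine the number of simulated scenarios needed at fixed accuracy, up to a constant factor in the exponent. The exponent is governed by $\log\rho$, where $\rho$ bounds the ratio of the cost of peak capacity to the optimal cost. For bounded price inflation we give an approximation scheme that is polynomial in $T$, of degree $O(\log\rho)$. For nonincreasing prices we give one whose number of simulations is independent of $T$. Both solve only single-period linear programs.

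We then prove a matching lower bound for all algorithms. It applies when at least $\rho^4$ periods and resources are allowed and the numbers of tasks and items are unrestricted. In particular, no number of simulations polynomial in $T$, $I$ and $\rho$ guarantees an error of two percent, even if all prices equal one. Finally, we apply both bounds to the estimation of VMS.

## 2 Model development

### 2.1 The capacity planning model

We follow the notation of Huang and Ahmed (2009). A finite scenario tree $\mathcal T$ has root $1$ and $T$ periods. Node $n$ has period $t_n$, probability $p_n>0$, path from the root $\mathcal P(n)$ and subtree $\mathcal T(n)$. A scenario is a path $(n_1,\dots,n_T)$ from the root to a leaf. The problem is

$$
\begin{aligned}
\min\quad&\sum_{n\in\mathcal T}p_n\,(a_n^\top x_n+b_n^\top y_n)\\
\text{s.t.}\quad&A_ny_n\le\sum_{m\in\mathcal P(n)}x_m,\quad B_ny_n\ge d_n,\quad y_n\ge0,\quad x_n\in\mathbb Z_+^I\qquad\forall\, n\in\mathcal T.
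\end{aligned}\tag{1}
$$

Here $x_n$ is the purchase of resources, $y_n$ is the allocation to tasks, and $d_n$ is the demand for items. Let $v$ be the optimal value of the LP relaxation. We assume that $\lambda\ge1$, a vector $\bar x>0$ and $\rho\ge2$ are known and satisfy the following.

- **(A1)** We have $a_n>0$ and $b_n\ge0$ for all $n$, and $a_m\le\lambda a_n$ for all $m\in\mathcal T(n)$.
- **(A2)** The LP relaxation has an optimal solution $(x^*,y^*)$ whose capacities $X_n^*=\sum_{m\in\mathcal P(n)}x_m^*$ are at most $\bar x$.
- **(A3)** The cost $U=a_1^\top\bar x$ of this peak capacity is at most $\rho v$.

Prices may be random. The case $\lambda=1$ includes ordinary discounting. The parameter $\rho$ is closely related to VMS. Buying $\bar x$ in the first period is a two-stage plan, so the VMS of the relaxation is at most $\rho v$. For the single-resource problem with a constant price and $\bar x$ equal to the largest demand, $U/v$ is exactly the ratio of two-stage to multi-stage cost (cf. Huang and Ahmed (2009), Section 3.1).

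### 2.2 Access through a simulator

The tree is not part of the input. A *simulator call* at a previously seen node $n$ returns an independent scenario, with its data, conditioned on passing through $n$.

A *policy* observes the realized nodes one at a time. After seeing $n_t$ it may call the simulator, and it must then choose a purchase and a feasible allocation. We count calls over the whole horizon. Purchases may be fractional unless stated otherwise. Averaging a policy over its internal randomness gives a feasible solution of the relaxation, so its expected cost is at least $v$.

The only optimization problem that our policies solve is

$$
Q_n(X)=\min\{b_n^\top y+a_n^\top z:\ A_ny\le X+z,\ B_ny\ge d_n,\ y,z\ge0\}.\tag{2}
$$

This is the cost of serving node $n$ with capacity $X$ when any deficit $z$ is bought on the spot. The function $Q_n$ is finite, nonnegative and nonincreasing. An optimal multiplier $\pi\ge0$ of the capacity constraints satisfies

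$$
Q_n(X)\le Q_n(X')+\pi^\top(X'-X)\qquad\text{for all }X'.\tag{3}
$$

### 2.3 Single resource substructure

For fixed allocations, (1) separates by resource. In the dual of the problem for resource $i$, one places nonnegative *charges* on the nodes. The conditional expected total charge from any node $n$ onward must not exceed $a_{in}$. Huang and Ahmed solve this dual greedily, visiting nodes in decreasing order of required capacity.

We cannot do this directly, because the requirements are unknown and the tree cannot be traversed. Instead we build many dual solutions at once. Each moves from high to low capacity as we pass from one policy to the next, and collects charges from the purchases of these policies.

## 3 An approximation algorithm

Fix $\epsilon\in(0,1]$. For a step size $\eta$ specified below, let

$$
\delta=\epsilon/10,\qquad g=\lceil\rho/\delta\rceil,\qquad R=\lceil(g/\eta)\ln g\rceil,\qquad K=\lceil R/(g\delta)\rceil .
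$$

Resource $i$ has a ladder of capacities with *rungs*

$$u_{i\ell}=\bar x_i\,e^{-\eta(R-\ell)/g},\qquad \ell=0,\dots,R.$$

*Slice* $(i,\ell)$ consists of $u_{i\ell}-u_{i,\ell-1}$ units of resource $i$. Note that

$$
u_{i0}\le\bar x_i/g,\qquad u_{i\ell}-u_{i,\ell-1}\le(\eta/g)u_{i\ell},\qquad U/g\le\delta v.\tag{4}
$$

We define policies $\Pi^1,\dots,\Pi^K$ recursively. A resource incurs a debt when it climbs a rung. Its shadow prices pay off the debt, and it then climbs again. Debts are bookkeeping quantities and are not part of the cost. Similar devices appear in online primal-dual algorithms (cf. Buchbinder and Naor (2009)) and in cost balancing (cf. Levi et al. (2007)).

**Algorithm 1 (policy $\Pi^k$).** At the root, buy $u_{i0}$ units of each resource $i$, and set its rung $\ell_i$ and debt $e_i$ to zero. At each observed node $n$, including the root, do the following.

1. Make the advance purchases, if any, prescribed by the charging rule. Set $r=1$.
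2. While some $i$ has $e_i=0$ and $\ell_i<R$: increase $\ell_i$ by one, buy slice $(i,\ell_i)$ unless it is already owned, obtain a charge $c$ from the charging rule, and set $e_i=c/g$.
3. Solve (2) at $X=(u_{i\ell_i})_i$, obtaining $(y,z)$ and $\pi$. Let $\Delta\le r$ be the largest number such that $\Delta\pi_i\le e_i$ for all $i$ with $\ell_i<R$. Subtract $\Delta\pi_i$ from each of these debts, and subtract $\Delta$ from $r$.
4. If $r>0$, return to Step 2. Otherwise buy $z$ and use allocation $y$.

The purchases $z$ do not affect the rungs. The policy is feasible, since it always owns at least $X$. Every return to Step 2 causes a climb, so Step 3 is executed at most $T+IR$ times. Our final policy draws $k$ uniformly from $\{1,\dots,K\}$ and follows $\Pi^k$.

The policies are linked through *chains*. For a resource $i$ and an integer $h$, chain $(i,h)$ assigns rung $h-gk$ to $\Pi^k$. Each slice of each policy belongs to exactly one chain, and at most $gK+R$ chains per resource contain a slice. With a chain fixed, we use the following notation for a run of $\Pi^k$:

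- $\tau^k$ is the period in which it climbs to the assigned rung;
- $c^k$ is the charge for that climb;
- $P^k$ is the unit price it pays for the corresponding slice.

We set $c^k=0$ if there is no such climb and $P^k=0$ if there is no such purchase. This includes rungs outside $\{1,\dots,R\}$. Terms with $c^k=0$ are omitted from sums involving $\tau^k$.

**Rule A ($\lambda=1$, $\eta=\delta$).** There are no advance purchases. When $\Pi^k$ climbs a rung of resource $i$ at node $n$, it draws one scenario through $n$. It runs $\Pi^1,\dots,\Pi^{k-1}$ on that scenario from the root, with fresh independent randomness. Let $\hat P^j$ be the prices they pay on the chain of this rung. The charge is

$$
c=\Big(a_{in}-\max_{j<k}\hat P^j\Big)^+,
$$

where an empty maximum is zero.

**Rule B (any $\lambda$, $\eta=\delta^2/\lambda$).** In Step 1 at node $n$, policy $\Pi^k$ draws $M=\lceil(TK^2\lambda g)^2\rceil$ scenarios through $n$. It runs $\Pi^1,\dots,\Pi^{k-1}$ on each from the root, with fresh independent randomness. For each slice $(i,\ell)$ it computes the sample average $\hat\Lambda_n$ of

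$$\sum_{j<k}c^j\mathbf 1\{\tau^j\ge t_n\}$$

on the chain of that slice. It buys the slice in advance if $\hat\Lambda_n\ge a_{in}$ and the slice is not yet owned. In Step 2, the charge is zero for a slice bought in advance and $(\delta/\lambda)a_{in}$ otherwise.

Under either rule, every charge for resource $i$ lies in $[0,a_{i1}]$.

## 4 Analysis of the approximation algorithm

We first bound the single-period costs of one run. Let $X_t$ be the last vector used in Step 3 in period $t$. Let $\tau_{i\ell}$ and $c_{i\ell}$ be the period and charge of the climb to rung $\ell$ of resource $i$.

**LEMMA 1** *For every run, and all vectors $0\le Z_1\le\dots\le Z_T\le\bar x$,*

$$
\sum_tQ_{n_t}(X_t)\le\sum_tQ_{n_t}(Z_t)+\frac1g\sum_{i,\ell}c_{i\ell}\,(Z_{i,\tau_{i\ell}}-u_{i\ell})+\frac{2U}g .
$$

**PROOF.** Within a period the weights $\Delta$ sum to one and $X$ increases to $X_t$. Monotonicity and (3) give

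$$
Q_{n_t}(X_t)\le\sum\Delta\,Q_{n_t}(X)\le Q_{n_t}(Z_t)+\sum\Delta\,\pi^\top(Z_t-X),
$$

where the sums run over the executions of Step 3 in period $t$. Sum over $t$, fix a resource $i$, and group its terms by rung. We suppress $i$ in $Z,u,c,\tau$. Rung $0$ contributes nothing.

If rung $\ell\ge1$ is eventually left, its amounts $\Delta\pi_i$ total $c_\ell/g$, and all occur by period $\tau_{\ell+1}$. Its contribution is therefore at most

$$
\frac{c_\ell}g(Z_{\tau_{\ell+1}}-u_\ell)\le\frac{c_\ell}g(Z_{\tau_\ell}-u_\ell)+\frac{a_{i1}}g(Z_{\tau_{\ell+1}}-Z_{\tau_\ell}).
$$

Now let $\ell$ be the last rung reached. If $\ell<R$, its amounts total at most $c_\ell/g$. If $\ell=R$, its contribution is nonpositive. In both cases the contribution is at most

$$
\frac{c_\ell}gZ_T\le\frac{c_\ell}g(Z_{\tau_\ell}-u_\ell)+\frac{a_{i1}}g(Z_T-Z_{\tau_\ell})+\frac{a_{i1}\bar x_i}g .
$$

The increments of $Z$ total at most $\bar x_i$. Summing over rungs and resources proves the claim. □

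From now on, all $K$ policies are run on one random scenario with independent internal randomness. We write $\mathbb E[\,\cdot\mid n]$ for expectation given that this scenario passes through $n$. The next lemma requires that each chain be a nearly feasible dual solution that covers the purchases made on it.

**LEMMA 2** *Suppose that on every chain of every resource $i$,*

$$
\mathbb E\Big[\sum_kc^k\mathbf 1\{\tau^k\ge t_n\}\ \Big|\ n\Big]\le(1+3\delta)a_{in}\qquad\forall\,n,\tag{5}
$$

$$
\mathbb EP^k\le\sum_{j<k}\mathbb Ec^j+\frac\delta\eta\,\mathbb Ec^k+\frac{a_{i1}}g\qquad\forall\,k.\tag{6}
$$

*Then the average expected cost of $\Pi^1,\dots,\Pi^K$ is at most $(1+\epsilon)v$.*

**PROOF.** Let $\bar Q$ be the average of $\mathbb E\sum_tQ_{n_t}(X_t)$ over the policies. With $c^k_{i\ell}$ denoting the charges of $\Pi^k$, let

$$\Gamma=\frac1{gK}\sum_{k,i,\ell}u_{i\ell}\,\mathbb Ec^k_{i\ell}.$$

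On any chain of resource $i$, (5) gives

$$
\mathbb E\sum_kc^kX^*_{i,n_{\tau^k}}=\sum_np_nx^*_{in}\,\mathbb E\Big[\sum_kc^k\mathbf 1\{\tau^k\ge t_n\}\ \Big|\ n\Big]\le(1+3\delta)\sum_np_na_{in}x^*_{in}.
$$

There are at most $gK+R\le(1+\delta)gK$ chains per resource, and $Q_n(X_n^*)\le b_n^\top y_n^*$. Applying Lemma 1 with $Z_t=X^*_{n_t}$ and using (4), we obtain

$$
\bar Q+\Gamma\le(1+3\delta)(1+\delta)v+2\delta v.\tag{7}
$$

To bound the cost of the slices, multiply (6) by the size of the slice and sum over all slices and policies. A charge made by $\Pi^j$ at rung $\ell$ appears in the bound for $\Pi^{j+s}$ at rung $\ell-gs$. By (4), its total coefficient is at most

$$
\frac\eta g\,u_{i\ell}\Big(\frac\delta\eta+\sum_{s\ge1}e^{-\eta s}\Big)\le\frac{1+\delta}g\,u_{i\ell}.
$$

Thus the average expected cost of the slices is at most $(1+\delta)\Gamma+U/g$. The initial purchase costs at most $U/g$. By (7) and $\delta\le1/10$, the total is at most

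$$
(1+\delta)\big[(1+3\delta)(1+\delta)+2\delta\big]v+2\delta v\le(1+10\delta)v.\qquad\square
$$

**THEOREM 1** *Assume (A1)–(A3) with $\lambda=1$. With Rule A, the final policy has expected cost at most $(1+\epsilon)v$. For every horizon $T$, its number of simulator calls is at most*

$$
(IR+1)^K=(I\rho/\epsilon)^{O(\epsilon^{-2}\log(\rho/\epsilon))}.
$$

**PROOF.** Fix a chain of resource $i$. Put $F^k=\max_{j<k}P^j$ and $\tilde c^k=(P^k-F^k)^+$.

Condition on $\Pi^k$ making its climb at a given node $m$. This event depends only on the path to $m$ and on randomness that $\Pi^k$ has already used. Hence the realized scenario is distributed as a scenario through $m$, and the earlier policies run on it with independent randomness. This is exactly the experiment in Rule A, so $c^k$ and $\tilde c^k$ have the same conditional law. Summing over $m\in\mathcal T(n)$ yields

$$
\mathbb E[c^k\mathbf 1\{\tau^k\ge t_n\}\mid n]=\mathbb E[\tilde c^k\mathbf 1\{\tau^k\ge t_n\}\mid n].\tag{8}
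$$

The numbers $\tilde c^k$ are the lengths of the disjoint intervals $(F^k,F^{k+1}]$. If such an interval is nonempty and $\tau^k\ge t_n$, its right endpoint is $P^k\le a_{in}$, because prices do not rise. These lengths therefore total at most $a_{in}$, and (5) follows.

Also $P^k\le F^{k+1}=\sum_{j\le k}\tilde c^j$. Since $\eta=\delta$, equation (8) at the root gives (6). Lemma 2 now bounds the cost.

Let $C_k$ be the largest number of calls made by $\Pi^k$, including nested calls. Then $C_k\le IR\,(1+\sum_{j<k}C_j)$, and so $1+\sum_{j\le k}C_j\le(IR+1)^k$. □

**THEOREM 2** *Assume (A1)–(A3). With Rule B, the final policy has expected cost at most $(1+\epsilon)v$. Its number of simulator calls is at most*

$$
(TM+1)^K=(T\lambda\rho/\epsilon)^{O(\lambda\epsilon^{-3}\log(\rho/\epsilon))}.
$$

**PROOF.** Fix a chain of resource $i$, and let

$$\Lambda_n^k=\mathbb E\Big[\sum_{j<k}c^j\mathbf 1\{\tau^j\ge t_n\}\ \Big|\ n\Big].$$

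By (A1), each summand lies in $[0,\delta a_{in}]$. The estimate $\hat\Lambda_n$ used by $\Pi^k$ is an average of $M$ independent unbiased samples, so

$$
\mathbb E\big[\,|\hat\Lambda_n-\Lambda_n^k|\ \big|\ n\big]\le K\delta a_{in}/\sqrt M.\tag{9}
$$

If $\hat\Lambda_n\ge a_{in}$, then $\Pi^k$ makes no positive charge on the chain from period $t_n$ onward. Thus

$$
\Lambda_n^{k+1}-\Lambda_n^k\le\delta a_{in}\Pr(\hat\Lambda_n<a_{in}\mid n).
$$

When the sequence $\Lambda_n^k$ first reaches $(1+\delta)a_{in}$, it is at most $(1+2\delta)a_{in}$. From then on, (9) and Markov's inequality bound the probability by $K/\sqrt M\le1/K$. The remaining increments total at most $\delta a_{in}$, which proves (5).

Next we bound $\mathbb EP^k$. A purchase in Step 2 has price $(\lambda/\delta)c^k=(\delta/\eta)c^k$. An advance purchase at node $n$ has price at most $\hat\Lambda_n$. Let $\nu$ be the node of the advance purchase, and read expressions involving $\nu$ as zero if there is none. The event $\nu=n$ depends only on the path to $n$ and on the randomness of $\Pi^k$. Therefore

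$$
\mathbb E\Lambda^k_\nu=\mathbb E\sum_{j<k}c^j\mathbf 1\{\tau^j\ge t_\nu\}\le\sum_{j<k}\mathbb Ec^j .
$$

By (9) and (A1),

$$
\mathbb E|\hat\Lambda_\nu-\Lambda^k_\nu|\le\sum_t\mathbb E|\hat\Lambda_{n_t}-\Lambda^k_{n_t}|\le TK\delta\lambda a_{i1}/\sqrt M\le a_{i1}/g .
$$

This proves (6), and Lemma 2 applies. The calls are counted as in Theorem 1, with $TM$ in place of $IR$. □

Each call starts fewer than $K$ runs, and each run itself solves at most $T+IR$ programs (2). In Theorem 1, the number of linear programs is consequently linear in $T$.

Integrality costs the same additive term as in Theorem 6 of Huang and Ahmed (2009). We obtain it without the tree by standard systematic rounding; see Byrka and Srinivasan (2018) for a related online procedure.

**COROLLARY 1** *Under the assumptions and call bounds of Theorem 1 or 2, there is a policy with integer purchases and expected cost at most $(1+\epsilon)v+\sum_ia_{i1}$.*

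**PROOF.** Let $Y_{it}$ be the cumulative purchases of the fractional policy. Draw an independent $\zeta$ uniformly from $[0,1)$, and hold $\lfloor Y_{it}+\zeta\rfloor+1$ units. This quantity is nondecreasing in $t$, is at least $Y_{it}$, and has mean $Y_{it}+1$ over $\zeta$. Expected purchases change only at the root, by one unit of each resource. □

## 5 A matching lower bound

We now show that the factor $\log\rho$ in both exponents is necessary.

**THEOREM 3** *There is an absolute constant $c_0>0$ with the following property. Let $\lambda\ge1$ and $\epsilon\in(0,1]$ satisfy $\kappa=\lambda/\epsilon\ge48$. Let $\rho\ge(5\kappa)^{13}$ and $N\ge\rho^4$. Suppose a policy has expected cost at most $(1+\epsilon)v$ on all instances satisfying (A1)–(A3) with $T,I\le N$, with any numbers of tasks and items. Then in the worst case it makes at least*

$$
N^{\,c_0\kappa\ln\rho/\ln\kappa}\tag{10}
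$$

*simulator calls. This remains true if only demands are random, and if the guarantee is weakened to $(1+\epsilon)v+\sum_ia_{i1}$.*

In the hard instances the planner buys a labelled resource in each period, and a random challenge then tests the label. The final demand can be met only by labels whose responses pass certain linear checks. In one family of instances, every node has a correct label. In the other, the checks contain an error that the planner can remove only by paying for extra purchases. Telling the families apart requires deeply nested simulation.

The use of challenges follows the sum-check protocol (Lund et al. (1992)). The checks combine the ideas of tree codes (Schulman (1996)) and coset coding (Ozarow and Wyner (1984)). All properties that we need are proved below.

### 5.1 Construction

Choose a prime $q\in[2\kappa,5\kappa]$ and write $\mathbb F=\mathbb F_q$. Let $w\ge1$ be an integer, and let $D\ge\max\{4,w\}$ be even. Put

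$$
S=\lfloor\kappa w/24\rfloor,\qquad L=S-w+1\ge\kappa w/48 .
$$

We view a vector in $\mathbb F^{12D}$ as $D$ *blocks* of length $12$.

**LEMMA 3** *There are matrices $H\in\mathbb F^{4D\times12D}$ and $G_{jr}\in\mathbb F^{4D\times D}$, $0\le r\le j<w$, with the following properties.*

*(a) Let $0\le j_0\le j_1<w$. If $h_{j_0}\ne0$ and $H\mu_j+\sum_{r=j_0}^jG_{jr}h_r=0$ for $j_0\le j\le j_1$, then $\mu_{j_0},\dots,\mu_{j_1}$ together have at least $(j_1-j_0+1)D/12$ nonzero blocks.*

*(b) The columns of $H$ belonging to any $D/2$ blocks span $\mathbb F^{4D}$.*

**PROOF.** Choose all entries independently and uniformly. For (a), let $l=j_1-j_0+1$. There are at most $q^{lD}$ choices of the vectors $h_r$. There are at most $2^{lD}q^{lD}$ choices of the vectors $\mu_j$ with fewer than $lD/12$ nonzero blocks. The vectors $G_{jj_0}h_{j_0}$ are independent and uniform, so each choice satisfies the equations with probability $q^{-4lD}$. Thus (a) fails with probability at most $w\sum_{l\ge1}(2/q^2)^{lD}$.

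A random $4D\times6D$ matrix has dependent rows with probability at most $q^{-2D}$. Thus (b) fails with probability at most $(2/q^2)^D$. The two bounds sum to less than one. □

**The tree.** There are $SD$ ordinary periods, grouped into $S$ consecutive *phases* of $D$ periods, and one final period. After ordinary period $t$, an independent uniform *challenge* $\xi_t\in\mathbb F^{12}$ is observed. A scenario is $\omega=(\xi_1,\dots,\xi_{SD})$. If nodes must be identified by their data, the challenges can be recorded as demands for a dummy item supplied at no cost.

**Labels.** There are $L$ *levels*. Level $k$ is active in phases $k,\dots,k+w-1$. A *label* for period $t$ consists of a pair $(\alpha,\mu)\in\mathbb F\times\mathbb F^{12}$ for each active level. Its *response* at that level is $\alpha+\xi_t^\top\mu$. A *labelling* $\beta$ selects one label $\beta_t$ for each ordinary period.

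**Signatures.** Fix $\omega$, $\beta$ and $\sigma\in\mathbb F$. Let $h_{k,s}\in\mathbb F^D$ collect the level-$k$ responses in phase $s$, and let $\mu_{k,s}\in\mathbb F^{12D}$ collect the corresponding vectors $\mu$. Put $h_{0,0}=(\sigma,0,\dots,0)$, and let all other undefined $h_{k,s}$ be zero. The *signature* $\operatorname{sig}(\omega,\beta,\sigma)$ consists of the vectors $h_{L,s}$ and the *checks*

$$
H\mu_{k,k+j}+\sum_{r=0}^jG_{jr}\,h_{k-1,k-1+r},\qquad1\le k\le L,\quad0\le j<w.\tag{11}
$$

The signature is linear in $(\beta,\sigma)$. The sum in (11) involves only phases before $k+j$.

**Resources and tasks.** There is one resource for each ordinary period $t$ and each label for that period. Its price is $1$ up to and including period $t$, and $\lambda$ afterwards. All allocation costs are zero. In period $t$ there is unit demand for an item that any resource of period $t$ can supply, one unit per unit of capacity.

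There is also a task for each labelling $\beta$. A unit of this task uses one unit of each resource $(t,\beta_t)$. It supplies one unit of the item named $(\omega,\operatorname{sig}(\omega,\beta,0))$ for every $\omega$.

**Final demand.** A *table* $\theta$ assigns a label $\theta_n$ to each non-leaf node. It gives a labelling $\theta(\omega)$ along each scenario. For $\sigma\in\{0,1\}$, instance $(\theta,\sigma)$ has unit demand in the final period for the item $(\omega,\operatorname{sig}(\omega,\theta(\omega),\sigma))$. Call $\beta$ *valid* for $\omega$ if its task supplies this item.

### 5.2 Few scenarios reveal nothing

**LEMMA 4** *For every set $\Omega$ of fewer than $(D/2)^L$ scenarios, there is a table $\phi$ with $\operatorname{sig}(\omega,\phi(\omega),1)=0$ for all $\omega\in\Omega$.*

**PROOF.** Call a node *$k$-heavy* if at least $(D/2)^{L-k}$ scenarios of $\Omega$ pass through it. No node is $0$-heavy. We construct $\phi$ phase by phase so that all checks vanish and

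$$
\text{the level-}k\text{ response is zero on every edge leading to a }k\text{-heavy node.}\tag{12}
$$

Let $n$ be a node in the first period of a phase, and let level $k$ be active there. The sum in the corresponding check (11) is already determined at $n$. Denote it by $\gamma$.

Suppose that $n$ is $(k-1)$-heavy. Then so are its ancestors, and (12) gives $\gamma=0$. Set the level-$k$ pairs to zero at all nodes of this phase in $\mathcal T(n)$.

Otherwise, call a node of $\mathcal T(n)$ a *fork* if it has at least two $k$-heavy children. If there are $f\ge1$ forks, the $k$-heavy nodes of $\mathcal T(n)$ form a tree with at least $f+1$ leaves. These leaves carry disjoint sets of scenarios. Since $n$ is not $(k-1)$-heavy, $f+1<D/2$. In any case, at least $D/2$ periods of the phase contain no fork.

By Lemma 3(b), there is a vector $\mu$ supported on these periods with $H\mu=-\gamma$. Give each node of the phase in $\mathcal T(n)$ the block of $\mu$ for its period. If the node has exactly one $k$-heavy child, choose $\alpha$ so that the response toward that child is zero. Otherwise set $\alpha=0$. Forks receive the zero pair, so (12) holds, and the check vanishes.

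Finally, every node on a scenario of $\Omega$ is $L$-heavy. By (12), the vectors $h_{L,s}$ vanish on $\Omega$. □

By linearity, instances $(\theta,0)$ and $(\theta+\phi,1)$ have the same data on $\Omega$. Taking $|\Omega|=1$ shows that every scenario has a valid labelling, so all instances are feasible.

More generally, let $\theta$ be uniformly random. Then the data on $\Omega$ have the same law for both values of $\sigma$. This extends to adaptively chosen scenarios. Once the random choices of an algorithm are fixed, any given sequence of queries and answers is the event that a fixed set of scenarios has specified data. Since the tree and its probabilities are known, a simulator call is one such query. Hence:

$(\ast)$ *If $\theta$ is uniform, the output of an algorithm that sees fewer than $(D/2)^L$ scenarios has the same law for $\sigma=0$ and $\sigma=1$.*

### 5.3 The gap in cost

Fix $\theta$ and $\omega$. A label for period $t$ is *deceptive* if it differs from $\theta_{n_t}$, but the two labels give the same response at the highest level where they differ. Given $n_t$, any fixed label is deceptive with probability at most $1/q$ over $\xi_t$.

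**LEMMA 5** *In instance $(\theta,1)$, every valid labelling contains at least $wD/12$ deceptive labels.*

**PROOF.** Let $\beta$ be valid. Let $h_{k,s}$ and $\mu_{k,s}$ refer to the difference $\theta(\omega)-\beta$, with $\sigma=1$. The signature of this difference is zero.

Call $(k,f)$ a *record* if $f$ is the first phase with $h_{k,f}\ne0$, and $h_{k',s}=0$ for all $k'>k$ and $s\le f$. The pair $(0,0)$ is a record. Every record has $k<L$ and $k\le f<k+w$. We show by downward induction on $k$ that the phases after $f$ contain at least $(k+w-f)D/12$ deceptive labels. The record $(0,0)$ then gives the lemma.

Let $f'>f$ be the first phase in which $h_{k',f'}\ne0$ for some $k'>k$, with $f'=\infty$ if there is none. Put $\bar f=\min\{f'-1,k+w\}$. At least $(\bar f-f)D/12$ periods in phases $f+1,\dots,\bar f$ have a nonzero block at level $k+1$. This is trivial if $\bar f=f$. Otherwise it is Lemma 3(a) for the checks of level $k+1$, with $j_0=f-k$ and $j_1=\bar f-k-1$. In these periods all response differences above level $k$ vanish, so the labels are deceptive.

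If $\bar f=k+w$, we are done. Otherwise $\bar f=f'-1$. Let $k'$ be the highest level with $h_{k',f'}\ne0$. Then $(k',f')$ is a record with $k'\ge k+1$. By induction, the total number of deceptive labels after phase $f$ is at least

$$
\big[(f'-1-f)+(k'+w-f')\big]D/12\ge(k+w-f)D/12.\qquad\square
$$

**LEMMA 6** *Instance $(\theta,0)$ has $v=SD$. Instance $(\theta,1)$ has $v\ge(1+3\epsilon/2)SD$.*

**PROOF.** Consider a feasible solution of the relaxation. Let $W$ be the expected total amount of resources bought no later than their own periods, and let $W'$ be the expected amount bought later. The cost is $W+\lambda W'$. The demands of the ordinary periods force $W\ge SD$. If $\sigma=0$, buying one unit of label $\theta_n$ at each non-leaf node $n$ is feasible and costs $SD$.

Let $\sigma=1$. In the final period, valid tasks have total weight at least one. By Lemma 5, the capacity of deceptive resources is at least $wD/12$ in every scenario. Purchases counted in $W$ precede the relevant challenge, so their expected deceptive part is at most $W/q$. Thus $W'\ge wD/12-W/q$. Since $\lambda/q\le\epsilon/2$ and $\lambda w/12\ge2\epsilon S$,

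$$
W+\lambda W'\ge(1-\lambda/q)W+\lambda wD/12\ge(1-\epsilon/2+2\epsilon)SD.\qquad\square
$$

**PROOF OF THEOREM 3.** Take $w=\lfloor\ln\rho/(13\ln q)\rfloor\ge1$ and $D=2\lceil\sqrt N\rceil$. Each period has at most $q^{13w}\le\rho$ labels, and $S\le q^w\le\rho^{1/13}$. Hence $I\le SD\rho\le N$ and $SD+2\le N$.

More than one unit of a resource is never useful. So (A1)–(A3) hold with $\bar x=(1,\dots,1)$, because $U=I\le\rho SD\le\rho v$.

Suppose the policy always makes at most $(D/2)^L-2$ calls. Including the realized scenario, it sees fewer than $(D/2)^L$ scenarios. By $(\ast)$, its expected cost averaged over $\theta$ is the same for both values of $\sigma$. This average is at most $(1+\epsilon)SD$ for $\sigma=0$, and at least $(1+3\epsilon/2)SD$ for $\sigma=1$. This is a contradiction. Since $(D/2)^L\ge N^{\kappa w/96}$ and $w\ge\ln\rho/(26\ln(5\kappa))$, bound (10) follows.

To allow the additive term $\sum_ia_{i1}=I$, multiply all demands and $\bar x$ by an integer greater than $2I/(\epsilon SD)$. □

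**COROLLARY 2** *Fix $\lambda\ge1$ and $0<\epsilon\le\min\{1,\lambda/48\}$. For sufficiently large $\rho$ and all $N\ge\rho^4$, consider the instances satisfying (A1)–(A3) with $T,I\le N$ and any numbers of tasks and items. The worst-case number of calls needed for expected cost at most $(1+\epsilon)v$ is $N^{\Theta(\log\rho)}$.*

**PROOF.** Combine Theorems 2 and 3. □

For $N=\rho^4$ this is $N^{\Theta(\log N)}$. For fixed $\epsilon$, the two theorems also determine the dependence of the exponent on $\lambda$, up to a factor $\log\lambda$. Exponential growth in $\lambda/\epsilon$ persists when the single-period programs are small.

**COROLLARY 3** *Let $\lambda\ge1$, $\epsilon\in(0,1]$ and $\kappa=\lambda/\epsilon\ge48$. There is a family of instances satisfying (A1)–(A3), with $\rho$ and the numbers of periods, resources, tasks and items all polynomial in $\kappa$, on which expected cost at most $(1+\epsilon)v$ requires $2^{\lfloor\kappa/24\rfloor}-1$ calls in the worst case.*

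**PROOF.** Take $w=1$, $D=4$ and $\rho=q^{13}$. Each check now involves at most two consecutive phases. For a given scenario, the valid labellings are therefore the paths in a layered network with $q^{52}$ vertices per phase.

Replace the labelling tasks by arc flows that form a unit flow in this network. Each arc uses the four resources at its head. The flow constraints can be written as $B_ny\ge d_n$, with data depending only on the scenario and its signature. By path decomposition the feasible capacities are unchanged. The preceding argument applies with $L=\lfloor\kappa/24\rfloor$. □

## 6 Value of multi-stage stochastic programming

Let $v^{TS}$ be the optimal value of the relaxation when purchases must agree at all nodes of a period, and let $\mathrm{VMS}=v^{TS}-v$. Let $\bar v=\mathbb E\sum_tQ_{n_t}(\bar x)$. Neither $v^{TS}$ nor $\bar v$ involves adaptive purchases. One might hope that, given these two numbers, VMS could be estimated with far less simulation than multi-stage planning needs. In the worst case, the two tasks have exponents of the same order.

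**THEOREM 4**

*(a) Under the assumptions of Theorem 1 or 2, and given $v^{TS}$ and $\bar v$, VMS can be estimated to within $2\epsilon v$ with probability at least $2/3$. The number of calls satisfies the asymptotic bound of that theorem.*

*(b) On the class of instances in Theorem 3, estimating VMS to within $\epsilon v/4$ with probability at least $2/3$ requires the number of calls in (10), even if $v^{TS}$ and $\bar v$ are given.*

**PROOF.** (a) Run the final policy on a simulated scenario. Let $V$ be its cost minus $\sum_tQ_{n_t}(\bar x)$. Then $v\le\mathbb EV+\bar v\le(1+\epsilon)v$. The initial purchase and the slices cost at most $\lambda U$ together. Lemma 1 with $Z_t=\bar x$ therefore gives

$$0\le V\le(\lambda+R/g+2)U.$$

By Chebyshev's inequality, the average of $O\big((\lambda+R/g)^2\rho^2/\epsilon^2\big)$ independent runs is within $\epsilon v$ of $\mathbb EV$ with probability at least $2/3$.

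(b) Extend instance $(\theta,\sigma)$ by a new root with unit prices and no demand. The root has one equally likely child for each table $\theta'$, and the subtree of that child is instance $(\theta+\theta',\sigma)$. Lemma 6 still holds, since purchases at the new root can be postponed by one period at no cost. By linearity, one query to $(\theta,\sigma)$ answers one query to the extended instance, so $(\ast)$ also holds.

In these instances $\bar v=0$. The value $v^{TS}$ depends only on the set of demands that can occur in each period. This set does not depend on $\theta$. By Lemma 4 with $|\Omega|=1$, it does not depend on $\sigma$ either. Thus the given values carry no information, and an estimate of VMS yields an estimate of $v$ with the same error. Since $(1-\epsilon/4)(1+3\epsilon/2)>1+\epsilon/4$, this estimate identifies $\sigma$ with probability at least $2/3$. By $(\ast)$, at least $(D/2)^L$ calls are required. □

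## 7 Summary of contributions

We have studied how much simulation multi-stage capacity planning requires when prices have bounded inflation and the cost of peak capacity is at most $\rho$ times the optimal cost.

First, we gave approximation schemes that never construct the scenario tree. At fixed accuracy and inflation, their number of simulations is polynomial in the horizon, of degree $O(\log\rho)$. If prices never rise, it can be made independent of the horizon.

Second, we proved that the exponent must have order $\log\rho$ when at least $\rho^4$ periods and resources are allowed. This holds even for constant prices, and it also applies to the estimation of VMS.

Two questions remain. The matching lower bound uses exponentially many tasks and items, so it does not exclude a polynomial scheme, at fixed $\lambda$ and $\epsilon$, for single-period programs of polynomial size. There is also a gap between the powers of $1/\epsilon$ in the upper and lower exponents. The constants in our schemes are large, and we make no claim about their practical performance.
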